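# Condorcet-Winning Sets and Peer Selection under Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee is Condorcet-winning if no challenger is preferred to all of its members by a strict majority. De Azevedo and Hennebelle arranged four spatial versions of this problem in a hierarchy and studied them on the plane. We study the hierarchy under arbitrary norms and in arbitrary dimension.

Our main result concerns strong peer selection, where the committee consists of voters and the challenger may be any point. In every metric space, the number of seats needed in the worst case lies between $H/2$ and $5H$, where $H$ is the strict kissing number of the space. Moreover, $O(H)$ voters drawn by lot succeed with any prescribed probability below one.

We then show that the other three problems can be as hard as elections with no spatial structure. In each dimension at least three, a typical norm, in the sense of Baire category, realizes every election. Under every norm of sufficiently large dimension, peer selection needs exactly as many seats as unrestricted elections, and under suitable norms so does the one-round Voronoi game. Finally, we prove that the known bound of three seats for strong peer selection in the Manhattan plane is optimal.

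## 1 Introduction

A panel drawn from a community can be criticized in two ways. A critic may name another member of the community whom most people prefer to everyone on the panel. Or the critic may describe a position, perhaps held by nobody, that most people prefer to the position of every panelist. The second objection is harder to rule out, because the critic has more options than those who formed the panel.

When panel and critic choose from the same list, few seats are enough. Elkind, Lang, and Saffidine [12] call a committee *Condorcet-winning* if no candidate is preferred to each of its members by more than half of the voters. Song, Nguyen, and Lin [20] proved that five seats suffice in every election. We write $\kappa$ for the least number that always suffices.

In a spatial model, voters and candidates are points and nearer candidates are preferred. De Azevedo and Hennebelle [5] distinguish four problems, according to where the committee and the challenger may stand.

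- In *general metric elections*, both choose from a given candidate set.
- In *peer selection*, both choose among the voters.
- In the *Voronoi game*, both choose freely.
- In *strong peer selection*, the committee consists of voters and the challenger is free.

The last problem models the second objection above, and the bound of five does not apply to it. They proved that three seats suffice for it in the $\ell_1$ and $\ell_\infty$ planes, and gave no majority guarantee for it in other spaces. They also asked whether peer selection is easier than general metric elections.

Both matters turn out to involve one classical parameter. The *strict kissing number* $H$ of a normed space is the largest number of unit vectors whose pairwise distances exceed one. A free challenger is worth about $H$ peers. When $H$ is much larger than the committee, the voters can be kept so far from one another that their eligibility hardly helps.

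### 1.1 Our Results

**The kissing number determines strong peer selection.** In every metric space, the worst-case number of peers needed to withstand every free challenger is between $H/2$ and $5H$. In every finite-dimensional normed space, the worst-case share that a challenger can take from the best $k$ peers is $\Theta(\min\{1,H/k\})$, with absolute constants; see Theorem 3.1. Hence fifteen peers suffice under every planar norm, while the number needed is exponential in the dimension under every norm. Drawing the committee by lot attains the optimal worst-case size for a majority up to a constant factor; see Theorem 3.4.

**Three dimensions contain every election.** For each $r\ge3$, a typical norm on $\mathbb R^r$ realizes all finite preference profiles; see Theorem 4.1. Thus no bound for general metric elections that holds under all norms on $\mathbb R^3$ can improve on the bound for unrestricted elections. No planar norm realizes all profiles.

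**The Voronoi game is as hard as unrestricted elections.** For every committee size, the supremum of the challenger's share over all finite-dimensional normed spaces equals the supremum over all elections; see Theorem 4.2. Determining $\kappa$ is therefore equivalent to a problem of competitive facility location.

**Peer selection is not easier in high dimension.** Under every norm of sufficiently large dimension, peer selection and general metric elections both need exactly $\kappa$ seats; see Theorem 5.2. This answers the question of [5] about committee size in high dimension. We do not answer it on the plane.

**Three peers are necessary in the Manhattan plane.** We give fifteen voters such that a free challenger takes at least eight of them from any two peers; see Proposition 6.1.

| Space | Voronoi game | Peer selection | General elections | Strong peer selection |
|---|---|---|---|---|
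| Typical norm on $\mathbb R^r$, $r\ge3$ | $\le\kappa$ | $\le\kappa$ | $\kappa$ | $H/2$ to $5H$ |
| Any norm on $\mathbb R^r$, $r$ large | $\le\kappa$ | $\kappa$ | $\kappa$ | $H/2$ to $5H$ |
| $\ell_\infty^r$, $r$ large | $1$ | $\kappa$ | $\kappa$ | $2^{r-1}$ to $2^r$ |
| A suitable polyhedral norm | $\kappa$ | $\kappa$ | $\kappa$ | $H/2$ to $5H$ |

*Table 1. Seats needed in the worst case to deny every challenger a strict majority. The upper bounds of $\kappa$ follow from [5].*

Section 3 treats strong peer selection. Section 4 constructs the norms for general elections and the Voronoi game, and Section 5 turns to peer selection. Section 6 returns to the plane.

### 1.2 Related work

Jiang, Munagala, and Wang [15] gave the first constant bound on $\kappa$. Charikar et al. [10] lowered it to six, and Song et al. [20] to five. Elkind et al. [12] showed that $\kappa\ge3$. A recent construction, reported in [22], shows that $\kappa\ge4$. Our proofs do not use that construction, but Table 1 transfers it to the spatial problems.

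On the plane, Lassota, Vetta, and von Stengel [16] proved that four candidates suffice under $\ell_1$ and $\ell_\infty$, and de Azevedo and Hennebelle [5] did so under $\ell_2$. He [14] then proved that three points always form a weak $1/2$-net for convex sets. Through the reductions of [5], this gives three candidates under $\ell_2$ and three free points under every planar norm. Earlier bounds for the Voronoi game appear in [6, 7].

Every profile can be realized under $\ell_2$ [8], and under every $\ell_p$ norm [16], in a dimension that grows with the profile. Embeddings under a prescribed arbitrary norm are studied in [23]. Theorem 4.1 uses one norm and one fixed dimension for all profiles.

Several of our tools are borrowed. The greedy selection in Lemma 3.2 is familiar from covering theorems [13] and from degree bounds for minimum spanning trees [17, 19]. Lemma 3.5 is a form of Stone's lemma on nearest neighbors [21], and the division into covered and uncovered voters follows [20]. Placing two curves so that all their differences lie on a unit sphere is an idea from the unit-distance problem [9], where typical norms have also been studied [2, 18]. The norm in Theorem 4.2 is a transportation norm in the sense of Arens and Eells [3].

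## 2 Preliminaries

**Elections.** An election has finite nonempty sets $V$ of voters and $C$ of candidates. Each voter $v$ has a strict ranking $\succ_v$ of $C$, and $\operatorname{rank}_v(c)$ is the position of $c$ in it, with $1$ the best. Define
$$
\alpha_k=\sup_{\text{elections}}\ \min_{\substack{S\subseteq C\\ 1\le|S|\le k}}\ \max_{c\in C}\ \frac{|\{v: c\succ_v s\text{ for all }s\in S\}|}{|V|}.
$$
Thus $\kappa=\min\{k:\alpha_k\le1/2\}$. We use two known bounds: $\alpha_5<1/2$ [20], and $\alpha_k\le16/k$ for every $k$ [15]. The bound $\alpha_k$ also applies to rankings with ties, since breaking ties preserves every strict preference.

**Metric election games.** Let $(X,d)$ be a metric space and $V\subseteq X$ a finite nonempty set of voters. A point $c$ *captures* $v$ from a committee $S$ if $d(v,c)<d(v,s)$ for every $s\in S$.

Following [5], a player of type $\mathsf F$ chooses from $X$, a player of type $\mathsf P$ from $V$, and a player of type $\mathsf R$ from a finite set $C\subseteq X$ given with the instance. A defender of type $A$ picks a nonempty committee of at most $k$ points, and a challenger of type $B$ replies with one point. We write $AB_X(k)$ for the supremum, over instances, of the fraction captured under optimal play. We omit $X$ when it is clear.

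Always $\mathsf{PP}(k)\le\mathsf{RR}(k)\le\alpha_k$. In finite-dimensional normed spaces, [5, Sec. 4] also gives the first inequality in
$$
\mathsf{FF}(k)\le\mathsf{PP}(k)\le\mathsf{RR}(k)\le\alpha_k. \tag{1}
$$
Our upper bounds allow equal distances. Our lower-bound instances survive small perturbations, so in normed spaces they can be put in general position. All normed spaces below are real, nonzero, and finite-dimensional.

**Strict kissing numbers.** A finite set $U\subseteq X$ is *separated around* $c\in X$ if
$$
d(u,u')>\max\{d(u,c),d(u',c)\}\qquad\text{for all distinct }u,u'\in U.
$$
Let $H=H(X)$ be the supremum of the sizes of such sets, over all $c$. For normed spaces this is the parameter from the introduction, also called the strict Hadwiger number. The following facts are standard, and Appendix A recalls their proofs.

**Lemma 2.1.** *In a normed space of dimension $r$, the number $H$ is the largest number of unit vectors with pairwise distances greater than one, and $H\le3^r$. If $r=2$, then $H\le5$. Moreover, $H(\ell_\infty^r)=2^r$.*

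Arias-de-Reyna, Ball, and Villa [4], reproving a result of Bourgain, showed that for each fixed $t<\sqrt2$ the unit ball of every $r$-dimensional normed space contains exponentially many points with pairwise distances greater than $t$. Consequently $H\ge\gamma^r$ for an absolute constant $\gamma>1$.

## 3 Strong Peer Selection and the Kissing Number

**Theorem 3.1.** *Let $X$ be a metric space with finite strict kissing number $H$. For every positive integer $k$,*
$$
1-\frac kH\le\mathsf{PF}(k)\le H\cdot\mathsf{PP}(k)
\qquad\text{and}\qquad
\mathsf{PF}(Hk)\le\min\{\mathsf{FF}(k),\alpha_k\}.
$$
*In particular, the least $k$ with $\mathsf{PF}(k)\le1/2$ lies between $H/2$ and $5H$. If $X$ is a normed space, then also*
$$
\frac{H}{4k+2H}\le\mathsf{PF}(k)\le\frac{16H}{k}.
$$

The upper bounds come from exchanging one free point for $H$ voters.

**Lemma 3.2.** *For every finite $W\subseteq X$ and every $c\in X$, there is $U\subseteq W$ with $|U|\le H$ such that each $w\in W$ has some $u\in U$ with $d(w,u)\le d(w,c)$.*

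*Proof.* Scan $W$ in nondecreasing order of distance from $c$. Add $w$ to $U$ unless an earlier member $u$ of $U$ satisfies $d(w,u)\le d(w,c)$. The required property then holds for every $w$. If $w$ is added after $u$, then $d(w,u)>d(w,c)\ge d(u,c)$. Hence $U$ is separated around $c$, and $|U|\le H$. ∎

*Proof of Theorem 3.1.* We first apply the lemma to the challenger. Fix $V$, and choose at most $k$ peers $S$ from which no peer captures more than $\mathsf{PP}(k)|V|$ voters. Let $W$ be the set captured by an arbitrary point $c$, and take $U\subseteq W$ from Lemma 3.2. Every voter in $W$ is captured from $S$ by some member of $U$. These members are peers, so $|W|\le H\cdot\mathsf{PP}(k)|V|$. This proves $\mathsf{PF}(k)\le H\cdot\mathsf{PP}(k)\le16H/k$.

We next apply it to the defender. Given any committee $A\subseteq X$ with $|A|\le k$, use the lemma with $W=V$ at each point of $A$, and let $T(A)\subseteq V$ be the union of the resulting sets. Then $|T(A)|\le Hk$, and a point that captures a voter from $T(A)$ also captures that voter from $A$. Hence $\mathsf{PF}(Hk)\le\mathsf{FF}(k)$.

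To obtain $\alpha_k$, fix a best reply $c_T\in X$ to each nonempty $T\subseteq V$, and let $C$ be the finite set of these replies. The election $(V,C)$ has a committee $A\subseteq C$ of size at most $k$ from which no member of $C$ captures more than $\alpha_k|V|$ voters. The best reply to $T(A)$ belongs to $C$, so it captures at most $\alpha_k|V|$ voters from $T(A)$. Taking $k=5$ shows that $5H$ peers suffice.

For the lower bounds, let $U$ be a set of $H$ points separated around $c$. If $V=U$, then $c$ captures every voter who is not on the committee. Thus $\mathsf{PF}(k)\ge1-k/H$, which exceeds $1/2$ when $k<H/2$.

In a normed space, let $V$ instead consist of $m=\lceil2k/H\rceil$ translates of $U$. Place them so far apart that each voter is closer to its own translate of $c$ than to any voter in another translate. Some translate contains at most $k/m\le H/2$ committee members, and its center captures at least $H/2$ of the $mH$ voters. Therefore $\mathsf{PF}(k)\ge1/(2m)\ge H/(4k+2H)$. ∎

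If $H$ is infinite, the same lower bound gives $\mathsf{PF}(k)=1$ for every $k$. So a bounded committee of peers always suffices in a metric space if and only if its strict kissing number is finite.

**Corollary 3.3.** *The least $k$ with $\mathsf{PF}(k)\le1/2$ is*

1. *at most $15$ under every norm on the plane;*
2. *between $2^{r-1}$ and $2^r$ in $\ell_\infty^r$;*
3. *between $\gamma^r/2$ and $5\cdot3^r$ under every norm on $\mathbb R^r$.*

*Proof.* He [14, Thm. 1] proved that, for every finite planar set, some three points meet every convex set containing more than half of it. By [5, Sec. 5], this implies $\mathsf{FF}(3)\le1/2$ under every planar norm. Since $H\le5$, the first claim follows from $\mathsf{PF}(3H)\le\mathsf{FF}(3)$.

The second claim follows from $H(\ell_\infty^r)=2^r$ and $\mathsf{FF}_{\ell_\infty^r}(1)\le1/2$, which is proved in Appendix B. The third follows from $\gamma^r\le H\le3^r$. ∎

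**Selection by lot.** The committees above depend on the positions of the voters. At the cost of a constant factor in the majority guarantee, we need no information about them.

**Theorem 3.4.** *Let $V$ be a finite set of voters in a metric space with finite strict kissing number $H$, and let $\varepsilon,\eta\in(0,1)$. Draw*
$$
k\ge\frac{2H}{\varepsilon}\ln\frac{2}{\varepsilon\eta}
$$
*voters independently and uniformly. With probability at least $1-\eta$, no point of the space captures more than $\varepsilon|V|$ voters from the sample.*

The challenger is chosen after the draw, and there may be too many challengers for a union bound. The next lemma handles them all at once.

Let $n=|V|$ and $\tau\in(0,1)$. For each voter $v$, let $L_v$ consist of the $\lfloor\tau n\rfloor+1$ voters nearest to $v$, including $v$, with ties broken arbitrarily. Say that $S\subseteq V$ *covers* $v$ if $S\cap L_v\ne\varnothing$.

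**Lemma 3.5.** *No point captures from $S$ more than $H\tau n$ of the voters that $S$ covers.*

*Proof.* Let $K$ be the set of covered voters captured by $c$. Take $v\in K$ and $s\in S\cap L_v$. Since $d(v,c)<d(v,s)$, every voter within distance $d(v,c)$ of $v$ belongs to $L_v\setminus\{s\}$. There are therefore at most $\tau n$ such voters.

Repeatedly select a remaining $v\in K$ farthest from $c$, and delete all members of $K$ within distance $d(v,c)$ of $v$. If $w$ is selected after $v$, then $d(v,w)>d(v,c)\ge d(w,c)$. The selected voters are thus separated around $c$. Hence $K$ is exhausted in at most $H$ rounds, each deleting at most $\tau n$ voters. ∎

*Proof of Theorem 3.4.* Take $\tau=\varepsilon/(2H)$. A fixed voter is uncovered with probability at most $e^{-\tau k}\le\varepsilon\eta/2$. By Markov's inequality, with probability at least $1-\eta$ there are at most $\varepsilon n/2$ uncovered voters. By Lemma 3.5, every point captures at most $\varepsilon n/2$ covered voters. ∎

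The lemma also gives a deterministic rule that uses only $H$ and the voters' rankings of one another. Take $\tau=0.3/H$, and repeatedly add the peer who covers the most uncovered voters. By averaging, each step covers at least a $\tau$ fraction of them. After at most $6H$ steps, every challenger captures at most a fraction $0.3+e^{-1.8}<1/2$.

## 4 Universal Norms

We now turn to the three games in (1), and show that the upper bound $\alpha_k$ cannot be lowered for any of them under arbitrary norms.

**General metric elections.** A norm *realizes* an election if its voters and candidates can be placed at distinct points so that distance induces the given rankings. We call a norm *universal* if it realizes every election.

The norms on $\mathbb R^r$ form a complete metric space under the distance $\sup_{x\ne0}|\ln(N(x)/N'(x))|$. A property is *typical* if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

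**Theorem 4.1.** *For every $r\ge3$, a typical norm on $\mathbb R^r$ is universal. Under such a norm, $\mathsf{RR}(k)=\alpha_k$ for every $k$.*

*Proof.* There are countably many elections, and the norms realizing a given one form an open set. It suffices to show that this set is dense.

Fix an election with $n$ voters and $m$ candidates, and a norm $N$ with unit ball $B$. By taking a supporting hyperplane, choose linear coordinates in which $e_r\in B$ and $B\subseteq\{x:|x_r|\le1\}$.

Let $\rho>0$, and put $s_i=\rho i/n$ and $t_j=\rho j/m$. For a parameter $0<\lambda\le\rho$, place voter $i$ and candidate $j$ at
$$
v_i=s_ie_1+(1+\rho-\lambda s_i^2)e_r,
\qquad
c_j=-t_je_2+\lambda t_j^2e_r .
$$
Their differences
$$
z_{ij}=v_i-c_j=s_ie_1+t_je_2+\bigl(1+\rho-\lambda(s_i^2+t_j^2)\bigr)e_r
$$
lie on a paraboloid. Consider the linear functionals $f_{ij}(x)=x_r+2\lambda(s_ix_1+t_jx_2)$. Direct computation gives
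$$
f_{ij}(z_{i'j'})=1+\rho+\lambda(s_i^2+t_j^2)-\lambda\bigl((s_i-s_{i'})^2+(t_j-t_{j'})^2\bigr).
$$
Choose $\lambda$ so small that all these values are positive and every $f_{ij}$ is less than $1+\rho$ on $B$. Then
$$
f_{ij}(z_{ij})>\max_{x\in B}f_{ij}(x),
\qquad
f_{ij}(z_{ij})>|f_{ij}(z_{i'j'})|\quad\text{for }(i',j')\ne(i,j). \tag{2}
$$

For sufficiently small $0<\theta\le\rho$, the inequalities (2) remain true when each $z_{ij}$ is replaced by
$$
w_{ij}=\frac{z_{ij}}{1+\theta\operatorname{rank}_i(j)}.
$$
Let $N'$ be the norm with unit ball $B'=\operatorname{conv}(B\cup\{\pm w_{ij}\}_{i,j})$. Each $w_{ij}$ maximizes $f_{ij}$ on $B'$, so $N'(w_{ij})=1$. Therefore
$$
N'(v_i-c_j)=1+\theta\operatorname{rank}_i(j),
$$
and $N'$ realizes the election. As $\rho\to0$, every $w_{ij}$ tends to $e_r\in B$, and so $N'$ tends to $N$. ∎

The dimension cannot be lowered. Consider four candidates on the plane and an electorate containing all their rankings. Every subset of the candidates must then be cut out by a ball. If one candidate lies in the convex hull of the others, this contradicts convexity. Otherwise the candidates form a convex quadrilateral, and the boundaries of the balls cutting out its two diagonals cross at least four times. This is impossible for homothetic convex bodies [1, Sec. 2.2].

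**The Voronoi game.** Realizing an election is not enough here, since a free defender may use compromise positions that are not candidates. We construct a norm under which each such position is, for almost all voters, no more useful than one particular candidate.

**Theorem 4.2.** *For every $k$, the supremum of $\mathsf{FF}_X(k)$ over finite-dimensional normed spaces $X$ equals $\alpha_k$, and polyhedral norms suffice to approach it. In particular, under some polyhedral norm the Voronoi game needs exactly $\kappa$ points.*

*Proof.* The upper bound is (1). For the lower bound, fix an election with $n$ voters and $m$ candidates in which every committee of size at most $k$ loses at least $\beta n$ voters to some candidate. By replicating the voters, we may take $n$ as large as we wish. Put
$$
g_v(c)=\tfrac1{10}(3m)^{\operatorname{rank}_v(c)-m}\in\left(0,\tfrac1{10}\right].
$$

Let $Z$ be the disjoint union of $V$ and $C$. Give the space $\{y\in\mathbb R^Z:\sum_zy_z=0\}$ the norm whose unit ball is
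$$
\operatorname{conv}\left\{\pm\frac{e_v-e_c}{1+g_v(c)}:v\in V,\ c\in C\right\}.
$$
These vectors span the space, so this defines a norm. We play on its translate $\{x:\sum_zx_z=1\}$, with voter $v$ at $e_v$.

By construction, $\|e_v-e_c\|\le1+g_v(c)$. Also, if $\varphi:Z\to\mathbb R$ satisfies $|\varphi(w)-\varphi(c)|\le1+g_w(c)$ for all $w\in V$ and $c\in C$, then
$$
\|y\|\ge\sum_z\varphi(z)y_z. \tag{3}
$$
Indeed, the right-hand side is at most one at every vertex of the unit ball.

Fix a position $x$. Let $M=\sum_{w\in V}|x_w|$, and let $a(x)$ be a candidate with the largest coordinate in $x$. Call a voter $v$ *exceptional* for $x$ if $|x_v|>M/6$. There are at most five such voters. We claim that every other voter $v$ satisfies
$$
c\succ_v a(x)\quad\Longrightarrow\quad\|e_v-e_c\|<\|e_v-x\|. \tag{4}
$$

To prove this, set $\varphi(v)=0$ and $\varphi(w)=1+\frac12\operatorname{sgn}(x_w)$ for the other voters $w$. For a candidate $b$, set $\varphi(b)=1+g_v(b)$ if $x_b>0$, and $\varphi(b)=1$ otherwise. The hypothesis of (3) holds at $v$ by definition. It holds at every other voter because all remaining values lie in $[1/2,3/2]$. Hence
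$$
\begin{aligned}
\|x-e_v\|&\ge1-x_v+\frac{M-|x_v|}{2}+\sum_{b\in C}g_v(b)\max\{x_b,0\}\\
&\ge1+\frac M4+\sum_{b\in C}g_v(b)\max\{x_b,0\}.
\end{aligned}
$$
If $M\ge1/2$, this is at least $9/8$, which exceeds $1+g_v(c)$. If $M<1/2$, the candidate coordinates of $x$ sum to more than $1/2$, so $x_{a(x)}>1/(2m)$. For $c\succ_va(x)$ we then obtain
$$
\|x-e_v\|\ge1+\frac{g_v(a(x))}{2m}>1+\frac{g_v(a(x))}{3m}\ge1+g_v(c).
$$
This proves (4).

Now let $S$ be any committee of at most $k$ free points. Some candidate $c$ is preferred to every member of $\{a(x):x\in S\}$ by at least $\beta n$ voters. By (4), the point $e_c$ captures all but at most $5k$ of them from $S$. Thus $\mathsf{FF}(k)\ge\beta-5k/n$ under this norm.

Letting $n\to\infty$ and $\beta\to\alpha_k$ proves the first assertion. The second follows because $\alpha_{\kappa-1}>1/2\ge\alpha_\kappa$. ∎

## 5 Peer Selection in High Dimension

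Candidates can be added to an electorate with negligible weight. The difficulty in reducing general elections to peer selection is that the original voters become eligible too. We overcome it by copying the electorate in $H$ directions, so that a voter on the committee helps only one copy.

For normed spaces $X,Y$ and $1\le p<\infty$, let $X\oplus_pY$ be their direct sum with the norm $(\|x\|^p+\|y\|^p)^{1/p}$.

**Lemma 5.1.** *For all normed spaces $X,Y$, every $1\le p<\infty$, and every $k$,*
$$
\mathsf{PP}_{X\oplus_pY}(k)\ge\left(1-\frac{k}{H(Y)}\right)\mathsf{RR}_X(k).
$$

*Proof.* Write $H=H(Y)$, and assume $k<H$, since otherwise there is nothing to prove. Take an instance $(V,C)$ in $X$ in which every committee of at most $k$ candidates loses at least $\beta|V|$ voters to some candidate. Let $D$ be the largest distance from a voter to a candidate.

By Lemma 2.1, there are unit vectors $u_1,\dots,u_H\in Y$ and $\sigma>0$ with $\|u_i-u_j\|\ge1+\sigma$ for $i\ne j$. Choose $R>D/\sigma$. Place each candidate $c$ at $(c,0)$, and call $V\times\{Ru_j\}$ the $j$th *layer*. Since
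$$
\|(v,Ru_j)-(c,0)\|^p=\|v-c\|^p+R^p,
$$
every layer has the original preferences over the candidates. Moreover, each voter is within $R+D<(1+\sigma)R$ of every candidate, and at distance at least $(1+\sigma)R$ from every other layer.

Replace each voter in each layer by $q$ distinct points, close enough to preserve all strict comparisons just described. Take these points, together with $C\times\{0\}$, as the peers.

Let $S$ be a committee of at most $k$ peers. Let $S_0$ be the set of candidates in $S$, or an arbitrary single candidate if $S$ contains none. Some $c\in C$ captures at least $\beta|V|$ voters from $S_0$ in the original instance. At least $H-k$ layers contain no member of $S$, and in each of them $(c,0)$ captures at least $\beta|V|q$ peers from $S$. Its share is therefore at least
$$
\frac{(H-k)\beta|V|q}{H|V|q+|C|}.
$$
Letting $q\to\infty$ and taking the supremum over instances completes the proof. ∎

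**Theorem 5.2.**

1. *For every $m\ge1$, there is a norm on $\mathbb R^{m+3}$ under which $\mathsf{PP}(k)\ge(1-k2^{-m})\alpha_k$ for every $k$.*
2. *For every $k$ and $\delta>0$, there is $r_0$ such that every normed space of dimension at least $r_0$ satisfies*
$$
\alpha_k-\delta\le\mathsf{PP}(k)\le\mathsf{RR}(k)\le\alpha_k.
$$

*In particular, under every norm of sufficiently large dimension, peer selection and general metric elections both need exactly $\kappa$ seats.*

*Proof.* For the first claim, apply Lemma 5.1 with a universal norm on $X=\mathbb R^3$ and with $Y=\ell_\infty^m$.

For the second, take an election in which every committee of size at most $k$ loses more than a fraction $\alpha_k-\delta/2$ of the voters to some candidate. Realize it in the Euclidean space $\mathbb R^C$ by placing candidate $c$ at $e_c$ and voter $v$ at $-\sum_c\operatorname{rank}_v(c)e_c$.

The signed coordinate vectors show that $H(\ell_2^m)\ge2m$. So for large $m$ and $q$, the construction of Lemma 5.1 with $p=2$ and $Y=\ell_2^m$ gives a finite peer instance in some Euclidean space $\ell_2^s$. In this instance, every committee of size at most $k$ loses at least a fraction $\alpha_k-\delta$ to some peer.

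That property is certified by finitely many strict inequalities between distances. It is therefore preserved by any linear map $T$ with $\|x\|_2\le\|Tx\|\le(1+\theta)\|x\|_2$, provided $\theta>0$ is small enough. Dvoretzky's theorem [11] states that such a map from $\ell_2^s$ exists into every normed space whose dimension is sufficiently large in terms of $s$ and $\theta$. This proves the second claim.

For the last assertion, take $k=\kappa-1$ and $\delta<\alpha_{\kappa-1}-1/2$. ∎

With Corollary 3.3, this separates the two forms of peer selection under every high-dimensional norm. Peer challengers require at most five seats, and free challengers require exponentially many.

## 6 Three Peers in the Manhattan Plane

In the $\ell_1$ plane we have $H=4$, so Theorem 3.1 only shows that two peers are needed. The following example matches the upper bound of three from [5].

**Proposition 6.1.** *On the plane under the $\ell_1$ or $\ell_\infty$ norm, $\mathsf{PF}(2)\ge8/15$. Hence exactly three seats are needed for strong peer selection.*

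*Proof.* The two planes are isometric, so we use $\ell_1$. Place fifteen voters at the six sites of Table 2, with the indicated multiplicities. The challenger uses
$$
x_1=(0,1),\qquad x_2=(1,1),\qquad x_3=(0,2),\qquad x_4=(-10,1).
$$

| Site | Voters | $p_1$ | $p_2$ | $p_3$ | $f_1$ | $f_2$ | $f_3$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $p_1=(0,0)$ | 2 | 0 | 3 | 3 | 110 | 105 | 110 | 1 | 2 | 2 | 11 |
| $p_2=(1,2)$ | 1 | 3 | 0 | 2 | 109 | 104 | 113 | 2 | 1 | 1 | 12 |
| $p_3=(2,1)$ | 4 | 3 | 2 | 0 | 111 | 106 | 113 | 2 | 1 | 3 | 12 |
| $f_1=(-10,100)$ | 3 | 110 | 109 | 111 | 0 | 185 | 200 | 109 | 110 | 108 | 99 |
| $f_2=(-100,5)$ | 3 | 105 | 104 | 106 | 185 | 0 | 195 | 104 | 105 | 103 | 94 |
| $f_3=(-10,-100)$ | 2 | 110 | 113 | 113 | 200 | 195 | 0 | 111 | 112 | 112 | 101 |

*Table 2. The instance and its $\ell_1$ distances.*

Adding a site to a committee can only help the defender, so it suffices to consider two distinct sites. Table 2 gives the following replies.

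| Committee | Reply | Captured sites | Voters captured |
|---|---|---|---|
| $\{p_i,p_j\}$ | $x_4$ | $f_1,f_2,f_3$ | $8$ |
| $\{f_i,f_j\}$ | $x_2$ | all four other sites | $\ge9$ |
| $\{p_1,f_j\}$ | $x_1$ | $p_2,p_3,f_1,f_2$, except $f_j$ | $\ge8$ |
| $\{p_2,f_1\}$ or $\{p_2,f_2\}$ | $x_2$ | $p_1,p_3,f_3$ | $8$ |
| $\{p_2,f_3\}$ | $x_3$ | $p_1,f_1,f_2$ | $8$ |
| $\{p_3,f_j\}$ | $x_2$ | all four other sites | $\ge8$ |

Every comparison used has a margin of at least one. We may therefore move the voters to distinct points within distance $1/10$ of their sites without losing any of these captures. ∎

## 7 Conclusion

The size of a committee of peers that withstands free challengers is determined, within a factor of ten, by the strict kissing number. A lottery achieves the same order. For the other three games, the worst case over all norms equals the worst case over all elections. For general metric elections, dimension three already attains it.

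Our methods do not settle the low-dimensional questions. We do not know whether two candidates suffice in the Euclidean plane, or whether $\mathsf{PP}(k)=\mathsf{RR}(k)$ in every fixed normed space. The bound of fifteen peers for strong peer selection on the plane is probably far from optimal.

Two further questions arise from our results. Is $(1/2+o(1))H$ the right number of seats for strong peer selection in Euclidean spaces of growing dimension? Does Theorem 4.2 remain true when only Euclidean norms are allowed?

## Appendix A. Deferred details for Preliminaries

*Proof of Lemma 2.1.* Unit vectors with pairwise distances greater than one are separated around the origin.

Conversely, let $U$ be separated around the origin, with $|U|\ge2$. Then $0\notin U$. For distinct $u,w\in U$ with $a=\|u\|\ge b=\|w\|$, we have
$$
a<\|u-w\|\le\left\|u-\frac bau\right\|+\left\|\frac bau-w\right\|=a-b+b\left\|\frac ua-\frac wb\right\|.
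$$
So the normalized vectors have pairwise distances greater than one. This proves the first assertion. The balls of radius $1/2$ around these vectors are disjoint and lie in the ball of radius $3/2$. Comparing volumes gives $H\le3^r$.

In $\ell_\infty^r$, two unit vectors in the same closed orthant are at distance at most one, while the $2^r$ sign vectors are pairwise at distance two. Thus $H(\ell_\infty^r)=2^r$.

On the plane, take unit vectors with pairwise distances greater than one, and let $x$ be one of them. By continuity, some unit vector $y$ satisfies $\|y-x\|=1$. The six unit vectors
$$
x,\quad y,\quad y-x,\quad -x,\quad -y,\quad x-y
$$
divide the plane into six closed cones. Each is spanned by vectors $a,b$ with $\|a\|=\|b\|=\|a-b\|=1$.

Let $u=sa+tb$ be a unit vector with $s,t\ge0$. The triangle inequality gives $s+t\ge1$. The identity $u+t(a-b)=(s+t)a$ gives $s\le1$, and symmetrically $t\le1$. Hence $u$ lies in the triangle with vertices $a$, $b$, and $a+b$, which has diameter one.

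Each cone therefore contains at most one of our vectors. Since $x$ belongs to two cones, there are at most five vectors. ∎

## Appendix B. Deferred details for Strong Peer Selection and the Kissing Number

The following fact was used in Corollary 3.3. Its planar case appears in [5]. The general case may be known in location theory, and we include a proof for completeness.

**Lemma B.1.** *For every $r$, $\mathsf{FF}_{\ell_\infty^r}(1)\le1/2$.*

*Proof.* Let $o$ minimize $\sum_{v\in V}\|x-v\|_\infty$. There are subgradients $g_v$ of the summands at $o$ with $\sum_vg_v=0$, and each satisfies $\|g_v\|_1\le1$. If $v\ne o$, then $g_v$ is a convex combination of signed coordinate vectors $e$ with $\langle e,o-v\rangle=\|o-v\|_\infty$.

Let $K$ be the set of voters that a point $c$ captures from $\{o\}$, and let $\sigma$ be the coordinatewise sign vector of $c-o$. Every $v\in K$ differs from $o$, and each vector $e$ as above satisfies
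$$
\langle e,c-v\rangle\le\|c-v\|_\infty<\|o-v\|_\infty=\langle e,o-v\rangle.
$$
Thus $\langle e,\sigma\rangle=-1$, and so $\langle g_v,\sigma\rangle=-1$. Every other voter has $\langle g_v,\sigma\rangle\le1$. Summing gives $0\le-|K|+(|V|-|K|)$, that is, $|K|\le|V|/2$. ∎
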